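# On the Weight Density of $L_2$-Regularized Linear Models: A Two-Sided Law from the Number of Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal solution of an $L_2$-regularized support vector machine (SVM) can have zero weights, and Lin et al. (2026) certify such zeros from a solution with a very small duality gap. We determine how many zeros there are. For independent features with arbitrary distributions, we prove that the support of the optimal solution is contained in a set defined by independent uniform variables. This holds for every convex loss and every regularization parameter, and a matching converse holds for nondegenerate problems. When nonzero positions are exchangeable and nonzero values are continuous, an SVM with $s$ support vectors therefore has as many nonzero weights as there are features in $s$ *randomly chosen* instances, up to a square-root error. For $\ell$ instances with Zipf feature frequencies, the density is $(s/\ell)^\beta+o_P(1)$, where $\beta$ is the exponent of vocabulary growth. It can be estimated consistently from any solution with duality gap $o(\ell)$, whereas the earlier certificate needs a gap below a constant.

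## 1 INTRODUCTION

Applications with sparse, high-dimensional data may store millions of linear models, so the number of nonzero weights is a practical cost. We consider the $L_2$-regularized problem

$$w^*=\arg\min_w\ f(w)=\tfrac12 w^Tw+L(Xw),\tag{1}$$

where $X\in\mathbb R^{\ell\times n}$ has rows $x_i^T$ and $L:\mathbb R^\ell\to[0,\infty)$ is convex. An SVM with labels $y_i=\pm1$ takes $L(t)=C\sum_i\xi(y_it_i)$, with the L1-loss $\xi(z)=\max(0,1-z)$ or the L2-loss $\xi(z)=\max(0,1-z)^2$. Support vector regression also has the form (1).

Moore and DeNero (2011) noticed that a weight vanishes if no support vector contains its feature. Lin et al. (2026, Theorem 4.2) turned this fact into a certificate, which we call the *gap test*. Take a primal-dual pair $(\bar w,\bar\alpha)$ with duality gap $G$ and a number $\Delta>0$. Define

$$I_{\bar w}=\{i\mid y_i\bar w^Tx_i\ge1+\Delta\},\qquad I_{w^*}=\{i\mid y_i(w^*)^Tx_i>1\}.$$

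They prove that

$$\sqrt{2G}\,\|x_i\|<\Delta,\quad\forall i\in I_{\bar w}\tag{2}$$

implies $I_{\bar w}\subseteq I_{w^*}$. Features that occur only in $I_{\bar w}$ then have zero weight, which bounds the density of $w^*$ from above.

The gap test is a safe screening rule (Ogawa et al., 2013; Shibagaki et al., 2016; Ndiaye et al., 2017), and the ball of Tran et al. (2023) reduces its radius by a constant factor. Such rules decide one instance or feature at a time, and they do not predict how many zeros exist. Moreover, for fixed $\Delta$ and instances of constant norm, (2) requires $G=O(1)$, although $f(0)=C\ell$. This leaves two research questions.

**(RQ 1)** How many nonzero components does $w^*$ have?

**(RQ 2)** How accurate must a solution be to reveal this number?

We answer both when the features are independent given the labels and, if desired, other latent variables.

- **A two-sided law.** Theorems 4.1 and 4.2 determine the number of nonzeros, $\operatorname{nnz}(w^*)$, up to a square-root error. The error bound is non-asymptotic and involves neither $C$ nor the size of the feature values.
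- **A weaker requirement on the gap.** For Zipf frequencies, Theorem 5.2 recovers the density from any pair with $G=o(\ell)$. For L1-loss, it also bounds the density without solving (1).

The gap test is recovered as the special case of deterministic data and a small gap. The additional conclusions rely on assumptions about the data distribution, and they count zeros rather than locate them.

**Paper organization.** Section 2 presents a motivating observation, and Section 3 gives the setting and related tools. We answer (RQ 1) in Section 4 and (RQ 2) in Section 5. Section 6 concludes. All proofs are in the appendices.

## 2 A MOTIVATING OBSERVATION: THE DENSITY FOLLOWS THE NUMBER OF SUPPORT VECTORS

Let $s$ be the number of support vectors and $n_u$ the number of features that occur in the training set. Following Lin et al. (2026), the density is $\rho=\operatorname{nnz}(w^*)/n_u$.

Their Tables 13 and 14 report numerical values of $\rho$ and $s/\ell$ for both losses. In Table 1, we fit $\beta$ in $\rho=(s/\ell)^\beta$ to their L2-loss figures and use it to predict the L1-loss density.

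**Table 1:** Densities predicted from the fraction of support vectors. All entries except $\beta$ are percentages.

| Data sets | L2: $s/\ell$ | L2: $\rho$ | Fitted $\beta$ | L1: $s/\ell$ | L1: predicted $\rho$ | L1: reported $\rho$ |
|---|---|---|---|---|---|---|
| news20 | 57.3 | 72.7 | 0.57 | 43.7 | 62.3 | 62.9 |
| rcv1 | 34.7 | 67.4 | 0.37 | 24.5 | 59.2 | 58.7 |
| real-sim | 20.9 | 93.9 | 0.04 | 15.2 | 92.7 | 90.1 |
| kdd2010a | 45.2 | 58.1 | 0.68 | 40.2 | 53.6 | 55.0 |
| kdd2010b | 43.2 | 57.8 | 0.65 | 37.6 | 52.8 | 53.4 |
| kdd2012 | 53.9 | 75.4 | 0.46 | 24.9 | 53.0 | 50.0 |

Every prediction is within about three percentage points. By Heaps' law, $m$ random documents contain on the order of $m^\beta$ distinct words. The table thus suggests that support vectors cover features as a random sample would. These data sets need not satisfy our assumptions, so we use the table only as motivation.

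## 3 THE SETTING AND EXISTING TOOLS

### 3.1 Preliminary: Primal and Dual Solutions

Let $c_1,\dots,c_n$ be the columns of $X$, and write $[m]=\{1,\dots,m\}$. By the sum and chain rules for subgradients (Rockafellar, 1970, Theorems 23.8 and 23.9), $w^*$ solves (1) if and only if some $v\in\mathbb R^\ell$ satisfies

$$-v\in\partial L(Xw^*)\quad\text{and}\quad w_j^*=c_j^Tv,\ \ \forall j.\tag{3}$$

If there are several such vectors, we take the one of least norm, which is a measurable function of $X$. The support vectors form the set $S=\{i\mid v_i\ne0\}$, and $s=|S|$.

We call $X$ *nondegenerate* if $v$ is uniquely determined by the inclusion in (3) together with the equations for those $j$ with $w^*_j\ne0$. For a differentiable loss, such as L2-loss, every $X$ is nondegenerate.

For an SVM, $v_i=y_i\alpha_i^*$. Under L2-loss, $\alpha^*$ minimizes

$$f_{\rm dual}(\alpha)=\tfrac12\Big\|\sum_i\alpha_iy_ix_i\Big\|^2+\frac{\|\alpha\|^2}{4C}-\sum_i\alpha_i\quad\text{over }\alpha\ge0,$$

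and $\alpha_i^*=2C\max(0,1-y_i(w^*)^Tx_i)$. Under L1-loss, the middle term is absent and $0\le\alpha_i\le C$. The gap of a feasible pair is $G=f(\bar w)+f_{\rm dual}(\bar\alpha)$.

### 3.2 Assumptions on the Data

We condition on the labels and any latent variables, and regard $L$ as fixed. Our upper bounds use the following assumption.

**(A1)** The columns $c_1,\dots,c_n$ are independent.

Each column may have its own distribution, which may depend on the labels. Entries within a column may be dependent, and columns may be deterministic. Naive Bayes models and their mixtures are included.

Our lower bounds on the density must also exclude exact cancellation in $c_j^Tv$.

**(A2)** Given the nonzero positions of $c_j$, its nonzero entries have a joint density.

Under (A1) and (A2), the L1-loss SVM is almost surely nondegenerate (Appendix B).

For $A\subseteq[\ell]$, define

$$h_j(A)=\Pr(c_j\text{ has a nonzero entry in a row of }A).$$

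### 3.3 Why Existing Tools Do Not Suffice

The instances in a fixed set $A$ contain about $\sum_jh_j(A)$ distinct features. However, $S$ depends on every column, and the approximation is not uniform in $A$. For example, if $n_u\le\ell/2$, then some set of $\ell/2$ instances contains all used features. A proof must therefore use the optimality of $w^*$.

Steinwart (2003) studies the number of support vectors, but not the features they contain. The closest probabilistic results we know are the sampling lemma of Gärtner and Welzl (2001) and the two-sided compression bounds of Campi and Garatti (2023). They relate the number of constraints that determine an optimum to the chance that another constraint changes it. We borrow this viewpoint, with features in the role of constraints. Their arguments use uniform or i.i.d. sampling, whereas under (A1) no two columns need share a distribution. We replace that symmetry by a rank argument.

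## 4 THEORETICAL ANALYSIS ON THE DENSITY OF OPTIMAL $w^*$

By (3), a weight is nonzero exactly when its column is not orthogonal to $v$. We compare each column with a fresh one. Let $\tilde c_j$ be a copy of $c_j$ that is independent of $X$, and put

$$q_j=\Pr(\tilde c_j^Tv\ne0\mid X).$$

Since $v$ vanishes outside $S$,

$$q_j\le h_j(S),\quad\text{with equality under (A2).}\tag{4}$$

Equality holds because a nonzero linear function of a vector with a density is almost surely nonzero.

The next theorem compares the actual columns with fresh ones for all features at once. Its proof is in Appendix A.2.

**Theorem 4.1.** *Consider problem (1) under (A1).*

*(a) On an extension of the probability space, there are independent uniform variables $U_1,\dots,U_n$ on $[0,1]$ such that, almost surely,*

$$\{j\mid w_j^*\ne0\}\subseteq\{j\mid U_j\le q_j\}.$$

*(b) If $X$ is almost surely nondegenerate, there are also independent uniform variables $U'_1,\dots,U'_n$ on $[0,1]$ such that, almost surely,*

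$$\{j\mid w_j^*\ne0\}\supseteq\{j\mid U'_j<q_j\}.$$

The variables $U_j$ are independent of each other, but not of $X$. This suffices, because a union bound over the $2^\ell$ possible sets $S$ can now be replaced by one over the possible vectors $(h_j(S))_j$. Let $w_J^*$ be the restriction of $w^*$ to a feature set $J$. The following theorem is proved in Appendix A.3.

**Theorem 4.2.** *Assume (A1), and fix $J\subseteq[n]$ and $\delta\in(0,1)$. Suppose that $(h_j(A))_{j\in J}$ takes at most $M$ values as $A$ ranges over the subsets of $[\ell]$. Put*

$$V=\sum_{j\in J}h_j(S),\qquad\Lambda=\log(M/\delta).$$

*With probability at least $1-\delta$,*

$$\operatorname{nnz}(w^*_J)\le V+\sqrt{2V\Lambda}+\Lambda.\tag{5}$$

*If (A2) also holds and $X$ is almost surely nondegenerate, then with probability at least $1-\delta$,*

$$\operatorname{nnz}(w^*_J)\ge V-\sqrt{2V\Lambda}.\tag{6}$$

**A computable form.** Suppose the instances form $T$ groups, such as the two classes, and the law of each column's nonzero positions is invariant under permutations within groups. No symmetry is required of the nonzero values. Then $h_j(S)$ depends only on the number of support vectors in each group, so we may take $M=(\ell+1)^T$.

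The feature frequencies need not be known. For example, let $T=1$ and condition on the number $k_j$ of nonzeros in every column. All assumptions are preserved, and for $J=[n]$ we obtain $V=\widehat V(s)$, where

$$\widehat V(m)=\sum_{j=1}^n\left[1-\binom{\ell-k_j}{m}\Big/\binom{\ell}{m}\right].$$

This is the mean number of distinct features in $m$ instances drawn without replacement from the training set, known as the rarefaction curve (Hurlbert, 1971). Under the hypotheses of (6), with probability at least $1-2\delta$,

$$\big|\operatorname{nnz}(w^*)-\widehat V(s)\big|\le\sqrt{2\widehat V(s)\Lambda}+\Lambda,\qquad\Lambda=\log\frac{\ell+1}{\delta}.\tag{7}$$

This answers (RQ 1).

**Dependent features.** Without (A1), we still obtain an upper bound in expectation.

**Corollary 4.3.** *Let $X$ have any distribution such that $\Pr(X_{ij}\ne0\mid c_k,\ k\ne j)\le p_j$ for all $i,j$. Then, for every $m\ge0$,*

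$$\mathbb E\big[\operatorname{nnz}(w^*)\,\mathbb 1[s\le m]\big]\le\sum_j\min(1,mp_j).$$

## 5 INVESTIGATION: HOW LARGE MAY THE DUALITY GAP BE?

### 5.1 Counting Support Vectors Without Identifying Them

The gap test must be right about every instance in $I_{\bar w}$. In contrast, (7) needs only an approximate value of $s$. The following deterministic bounds supply one. Here $X_F$ consists of the rows in $F$, and matrix norms are spectral norms. The proof is in Appendix A.4.

**Theorem 5.1.** *Consider an SVM and a feasible pair $(\bar w,\bar\alpha)$ with any gap $G$.*

*(a) For either loss, $F=I_{\bar w}\setminus I_{w^*}$ satisfies $\Delta^2|F|\le2G\|X_F\|^2$. Hence $F=\emptyset$ under (2), and in all cases*

$$s\le\ell-|I_{\bar w}|+2G\|X\|^2/\Delta^2.$$

*(b) For L2-loss and $\tau>0$, let $\hat s=|\{i\mid\bar\alpha_i>\tau\}|$ and $N_\tau=|\{i\mid0<\alpha_i^*\le2\tau\}|$. Then*

$$-4CG/\tau^2\le s-\hat s\le4CG/\tau^2+N_\tau.$$

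*(c) For L1-loss, suppose the instances with $y_i(w^*)^Tx_i=1$ are linearly independent. Let $\hat s=(f(\bar w)+\frac12\|\bar w\|^2)/C$. Then*

$$|s-\hat s|\le\operatorname{rank}X+2G/C+2\sqrt{\ell G/C}.$$

*Moreover, every $u\in\mathbb R^n$ satisfies*

$$s\le\sum_i\xi(y_iu^Tx_i)+\|u\|\sqrt{2\ell/C}+\operatorname{rank}X.\tag{8}$$

Combining part (a) with Theorem 4.1(a) and (4), we obtain almost surely, for all pairs and all $\Delta$ simultaneously,

$$U_j>h_j\big(([\ell]\setminus I_{\bar w})\cup F\big)\ \Longrightarrow\ w_j^*=0.\tag{9}$$

For deterministic data, (A1) holds and each $h_j$ is $0$ or $1$. If (2) also holds, then $F=\emptyset$, and (9) is exactly the gap test.

The event in (7) does not depend on the pair either. Since $\widehat V$ is nondecreasing, any bounds on $s$ give bounds on the density, whatever solver and stopping rule produced them.

### 5.2 Zipf Frequencies: A Small Relative Gap Suffices

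Fix $\beta\in(0,1)$, $\gamma\in(0,1]$, an integer $j_0\ge0$, and $B,R>0$. In the *Zipf model*, $n\ge\ell$ and the entries of $X$ are independent, with the following laws.

- For $j>j_0$, $\Pr(X_{ij}\ne0)=p_j=\gamma j^{-1/\beta}$. For $j\le j_0$, these probabilities are arbitrary.
- Given that $X_{ij}\ne0$, it has a density on $[-R,R]$ bounded by $B$. This density may depend on $i$ and $j$, and hence on the label.

Below, $o_P(1)$ denotes a term that tends to zero in probability. The proof is in Appendix A.5.

**Theorem 5.2.** *Consider the L1- or L2-loss SVM in the Zipf model as $\ell\to\infty$.*

*(a) For every deterministic sequence $C=C_\ell>0$,*

$$\rho=(s/\ell)^\beta+o_P(1).$$

*(b) Fix $C$ and a positive sequence $\varepsilon_\ell\to0$. Define $\hat s$ as in Theorem 5.1, using $\tau=\varepsilon_\ell^{1/3}$ for L2-loss. Uniformly over all feasible pairs with $G\le\varepsilon_\ell\ell$,*

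$$\rho=(\hat s/\ell)^\beta+o_P(1).$$

*(c) Fix $C$ and use L1-loss. If some vectors $u_\ell$ with $\|u_\ell\|^2=o(\ell)$ have average training loss at most $\theta+o_P(1)$, then*

$$\rho\le\theta^\beta+o_P(1).$$

Part (a) is the relation suggested by Table 1. Part (b) answers (RQ 2): the trivial pair $(0,0)$ has gap $C\ell$, and any vanishing fraction of that gap suffices. Part (c) guarantees sparsity whenever a good linear classifier exists. For instance, if a vector of bounded norm has zero training loss, then the density tends to zero.

The error term in Theorem 4.2 is sharp in this model up to a factor $\sqrt{\log\ell}$. To see this, take $C<1/(2\ell nR^2)$ and $J=\{j>j_0\}$. Since $\|w^*\|^2\le2C\ell$, all margins are below one, so $S=[\ell]$. Theorem 4.1(b) gives $\Pr(w_j^*\ne0)\ge\Pr(c_j\ne0)$, so almost surely every used feature has a nonzero weight. Thus $\operatorname{nnz}(w_J^*)$ is a sum of independent Bernoulli variables with mean $V=\Theta(\ell^\beta)$. Its variance is also $\Theta(\ell^\beta)$, because the probabilities for $\ell^\beta\le j\le2\ell^\beta$ stay away from $0$ and $1$.

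## 6 CONCLUSIONS

We extended the gap test from an upper bound on the weight density to a two-sided law. For independent features with exchangeable positions and continuous values, the support vectors contain about as many features as a random sample of the same size. For Zipf frequencies, this gives an explicit formula that can be evaluated from a solution with a small relative gap.

Instance normalization and one-hot encoding make columns dependent, and our two-sided law does not cover them. We also do not know whether one family of uniform variables can serve both parts of Theorem 4.1.

## A PROOFS

### A.1 Two Lemmas

Write $f^*(X)$ for the optimal value of (1). The first lemma describes how this value changes when columns are replaced.

**Lemma A.1.** *Let $(w^*,v)$ satisfy (3) for $X$. Form $X'$ by replacing $c_j$ with $c'_j$ for all $j$ in a nonempty set $K$.*

*(i) If $w_j^*\ne0$ and $v^Tc'_j=0$ for all $j\in K$, then $f^*(X')>f^*(X)$.*

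*(ii) If $X$ is nondegenerate, and $w_j^*=0$ and $v^Tc'_j\ne0$ for all $j\in K$, then $f^*(X')<f^*(X)$.*

*Proof.* (i) By (3), $v^TXw^*=\|w^*\|^2$. For every $w$, the subgradient inequality gives

$$\begin{aligned}\tfrac12\|w\|^2+L(X'w)&\ge\tfrac12\|w\|^2-v^TX'w+\|w^*\|^2+L(Xw^*)\\&\ge-\tfrac12\|X'^Tv\|^2+\|w^*\|^2+L(Xw^*).\end{aligned}$$

The vector $X'^Tv$ equals $w^*$ outside $K$ and vanishes on $K$. The last expression is therefore $f^*(X)+\frac12\sum_{j\in K}(w_j^*)^2>f^*(X)$.

(ii) Since $X'w^*=Xw^*$, the vector $w^*$ has objective value $f^*(X)$ in the new problem. Suppose it is optimal there, and let $v'$ satisfy (3) for $X'$. The columns with nonzero weights are unchanged, so nondegeneracy gives $v'=v$. For $j\in K$, we get $0=w_j^*=v^Tc'_j\ne0$, a contradiction. □

The second lemma is combinatorial. Its tensor-product rank argument is known from weak saturation (Alon, 1985; Balogh et al., 2012) and Sperner capacity (Blokhuis, 1993). We need a form that allows box sizes to vary and yields a bijection. The conclusion resembles the refined index bijection of Gärtner et al. (2008).

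**Lemma A.2.** *Let $\Omega=[r]^n$ and $\varphi:\Omega\to\mathbb R$. For each $a\in\Omega$ and $j\in[n]$, let $N_j(a)\subseteq[r]\setminus\{a_j\}$. Suppose that*

$$\varphi(b)>\varphi(a)\quad\text{whenever }b\ne a\text{ and }b\in\prod_j\big(\{a_j\}\cup N_j(a)\big).\tag{10}$$

*Then there is a bijection $\sigma:\Omega\to\Omega$ with $\sigma_j(a)>|N_j(a)|$ for all $a$ and $j$.*

*Proof.* Let $W$ be the invertible $r\times r$ Vandermonde matrix $W_{kt}=t^{k-1}$. For each $a$ and $j$, choose $g_{a,j}\in\mathbb R^r$ supported on $\{a_j\}\cup N_j(a)$ such that

$$g_{a,j}(a_j)=1,\qquad(Wg_{a,j})_k=0\quad\text{for }1\le k\le|N_j(a)|.\tag{11}$$

Such a vector exists because its entries on $N_j(a)$ solve a square Vandermonde system with distinct nodes.

Define an $\Omega\times\Omega$ matrix by $P_{ba}=\prod_jg_{a,j}(b_j)$. Its diagonal entries equal one. By (10), a nonzero off-diagonal entry $P_{ba}$ requires $\varphi(b)>\varphi(a)$. Sorting $\Omega$ by $\varphi$ makes $P$ triangular, so $P$ is invertible.

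Hence $Q=W^{\otimes n}P$ is invertible. Its entries are $Q_{ba}=\prod_j(Wg_{a,j})_{b_j}$. Some term in the permutation expansion of $\det Q$ is nonzero, so there is a bijection $\sigma$ with $Q_{\sigma(a),a}\ne0$ for all $a$. By (11), $\sigma_j(a)>|N_j(a)|$. □

### A.2 Proof of Theorem 4.1

**A finite family of problems.** Fix $r\ge2$. For each $j$, draw $r$ copies $c_{j,1},\dots,c_{j,r}$ of $c_j$, with all $nr$ columns independent. For $a\in\Omega=[r]^n$, let

$$X(a)=(c_{1,a_1},\dots,c_{n,a_n}),$$

with solutions $w(a)$ and $v(a)$. Partition $[r]\setminus\{a_j\}$ into

$$H_j(a)=\{t\ne a_j\mid c_{j,t}^Tv(a)\ne0\},\qquad O_j(a)=\{t\ne a_j\mid c_{j,t}^Tv(a)=0\}.$$

Let $\mathbf a$ be uniform on $\Omega$ and independent of all columns. By (A1), $X(\mathbf a)$ has the law of $X$. In what follows, $w^*$ and $q_j$ refer to this matrix.

Given $\mathbf a$ and $X(\mathbf a)$, the unused columns are independent and retain their original laws. Thus $|H_j(\mathbf a)|$ is conditionally binomial with parameters $r-1$ and $q_j$, and

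$$\mathbb E\,\big|\,|H_j(\mathbf a)|/r-q_j\big|\le\frac1{2\sqrt r}+\frac1r.\tag{12}$$

**Part (a).** Put $\varphi(a)=f^*(X(a))$. Let $N_j(a)=O_j(a)$ if $w_j(a)\ne0$, and $N_j(a)=\emptyset$ otherwise. Lemma A.1(i) verifies (10).

Among the bijections satisfying the conclusion of Lemma A.2, take the first in a fixed ordering. Then $\sigma$ is a measurable function of the sampled columns and does not depend on $\mathbf a$. Therefore $\sigma(\mathbf a)$ is uniform on $\Omega$.

Set $U_j^{(r)}=1-\sigma_j(\mathbf a)/r$. If $w_j^*\ne0$, then

$$\sigma_j(\mathbf a)\ge|O_j(\mathbf a)|+1=r-|H_j(\mathbf a)|,$$

so $U_j^{(r)}\le|H_j(\mathbf a)|/r$. With $e_j=\mathbb 1[w_j^*\ne0]$, (12) gives

$$\mathbb E\sum_je_j\max(0,U_j^{(r)}-q_j)\to0\quad\text{as }r\to\infty.\tag{13}$$

The law of $Y=(X(\mathbf a),q,e)$ does not depend on $r$, and $U^{(r)}$ converges in distribution to the uniform law on $[0,1]^n$. The joint laws of $(Y,U^{(r)})$ are therefore tight, and a subsequence converges weakly to a law with these two marginals.

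The sum in (13) is a bounded continuous function of $(q,e,U^{(r)})\in[0,1]^n\times\{0,1\}^n\times[0,1]^n$. Its expectation under the limit law is zero. Hence, almost surely, $e_j=1$ implies $U_j\le q_j$.

**Part (b).** Almost surely, all $r^n$ matrices $X(a)$ are nondegenerate. Put $\varphi(a)=-f^*(X(a))$. Let $N_j(a)=H_j(a)$ if $w_j(a)=0$, and $N_j(a)=\emptyset$ otherwise. Lemma A.1(ii) verifies (10).

Choose $\sigma$ as before and set $U_j'^{(r)}=\sigma_j(\mathbf a)/r$. If $w_j^*=0$, then $U_j'^{(r)}>|H_j(\mathbf a)|/r$. By (12),

$$\mathbb E\sum_j(1-e_j)\max(0,q_j-U_j'^{(r)})\to0.$$

The same limit argument gives independent uniform variables for which $w_j^*=0$ implies $U'_j\ge q_j$. □

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, the Bernstein and Chernoff inequalities (Boucheron et al., 2013, Chapter 2) give

$$\Pr(Z>\mu+\sqrt{2\mu\Lambda}+\Lambda)\le e^{-\Lambda},\qquad\Pr(Z<\mu-\sqrt{2\mu\Lambda})\le e^{-\Lambda}.\tag{14}$$

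For each deterministic $A\subseteq[\ell]$, put $Z(A)=\sum_{j\in J}\mathbb 1[U_j\le h_j(A)]$. There are at most $M$ distinct such variables. By (14) and a union bound, with probability at least $1-\delta$ none exceeds its upper threshold. On this event, the bound also holds for $A=S$. Theorem 4.1(a) and (4) give $\operatorname{nnz}(w_J^*)\le Z(S)$, which proves (5).

For (6), put $Z'(A)=\sum_{j\in J}\mathbb 1[U'_j<h_j(A)]$. Theorem 4.1(b) and equality in (4) give $\operatorname{nnz}(w_J^*)\ge Z'(S)$. Apply the same union bound to the second inequality in (14). □

For Corollary 4.3, fix $j$ and condition on all other columns. They become deterministic, so (A1) holds for the conditional law, and $q_j\le h_j(S)\le sp_j$. By Theorem 4.1(a), the event $\{w_j^*\ne0,\ s\le m\}$ implies $U_j\le mp_j$. Its conditional probability is thus at most $\min(1,mp_j)$. Take expectations and sum over $j$. □

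### A.4 Proof of Theorem 5.1

We use the standard bounds behind gap-based screening (Shibagaki et al., 2016). Strong convexity and duality give

$$\tfrac12\|\bar w-w^*\|^2\le f(\bar w)-f(w^*)\le G.\tag{15}$$

For L2-loss, $f_{\rm dual}$ is $1/(2C)$-strongly convex, so also $\|\bar\alpha-\alpha^*\|^2\le4CG$.

**Part (a).** Each $i\in F$ satisfies $y_i(\bar w-w^*)^Tx_i\ge\Delta$. By (15),

$$\Delta^2|F|\le\|X_F(\bar w-w^*)\|^2\le2G\|X_F\|^2\le2G\sum_{i\in F}\|x_i\|^2.$$

If (2) holds and $F\ne\emptyset$, the last term is below $\Delta^2|F|$, a contradiction. The bound on $s$ follows from $S\subseteq([\ell]\setminus I_{\bar w})\cup F$ and $\|X_F\|\le\|X\|$.

**Part (b).** At most $4CG/\tau^2$ indices satisfy $|\bar\alpha_i-\alpha_i^*|>\tau$. For every other index, $\bar\alpha_i>\tau$ implies $\alpha_i^*>0$, and $\alpha_i^*>2\tau$ implies $\bar\alpha_i>\tau$. These implications give the two inequalities.

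**Part (c).** Write $m_i=y_i(w^*)^Tx_i$. The optimality conditions give $\alpha_i^*=C$ if $m_i<1$ and $\alpha_i^*=0$ if $m_i>1$. At most $\operatorname{rank}X$ indices have $m_i=1$, so

$$0\le s-\frac1C\sum_i\alpha_i^*\le\operatorname{rank}X.\tag{16}$$

They also give $\alpha_i^*(1-m_i)=C\xi(m_i)$. Summing and using $\sum_i\alpha_i^*m_i=\|w^*\|^2$, we obtain

$$\sum_i\alpha_i^*=f(w^*)+\tfrac12\|w^*\|^2.$$

Since $f(w^*)\le f(0)=C\ell$, we have $\|w^*\|\le\sqrt{2C\ell}$. By (15),

$$\Big|C\hat s-\sum_i\alpha_i^*\Big|\le G+\|w^*\|\sqrt{2G}+G\le2G+2\sqrt{C\ell G}.$$

Together with (16), this proves the first claim.

For any $u$, the constraint $0\le\alpha_i^*\le C$ gives $\alpha_i^*(1-y_iu^Tx_i)\le C\xi(y_iu^Tx_i)$. Hence

$$\sum_i\alpha_i^*\le C\sum_i\xi(y_iu^Tx_i)+u^Tw^*.$$

Now (16) and $\|w^*\|\le\sqrt{2C\ell}$ yield (8). □

### A.5 Proof of Theorem 5.2

The model satisfies (A1) and (A2). Nondegeneracy is automatic for L2-loss. For L1-loss, Lemma B.1 gives both nondegeneracy and the hypothesis of Theorem 5.1(c).

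**Part (a).** Let $J=\{j_0+1,\dots,n\}$ and $V(m)=\sum_{j\in J}[1-(1-p_j)^m]$. We need the classical occupancy estimate (Karlin, 1967) in the form

$$V(m)=\Gamma(1-\beta)(\gamma m)^\beta+o(\ell^\beta),\quad\text{uniformly for }m=0,\dots,\ell.\tag{17}$$

To verify it, note that $0\le e^{-mp}-(1-p)^m\le mp^2e^{-mp}\le p$. Since $\sum_jp_j<\infty$, replacing $(1-p_j)^m$ by $e^{-mp_j}$ changes $V(m)$ by $O(1)$.

Extending the sum to all $j\ge1$ adds at most

$$j_0+\ell\gamma\sum_{j>\ell}j^{-1/\beta}=O(1+\ell^{2-1/\beta})=o(\ell^\beta),$$

because $2-1/\beta<\beta$. By monotonicity, the extended sum differs by at most one from

$$\int_0^\infty\big(1-e^{-m\gamma t^{-1/\beta}}\big)\,dt=\Gamma(1-\beta)(\gamma m)^\beta.$$

This proves (17).

Apply Theorem 4.2 with $M=\ell+1$ and $\delta=1/\ell$. The first $j_0$ features contribute $O(1)$, so

$$\operatorname{nnz}(w^*)=\Gamma(1-\beta)(\gamma s)^\beta+o_P(\ell^\beta).$$

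The number of used features in $J$ is a sum of independent Bernoulli variables with mean $V(\ell)$. By (14) and (17), $n_u=\Gamma(1-\beta)(\gamma\ell)^\beta+o_P(\ell^\beta)$. Dividing proves (a).

**Part (b).** Since $|a^\beta-b^\beta|\le|a-b|^\beta$ for $a,b\ge0$, it suffices to prove $|s-\hat s|=o_P(\ell)$ uniformly over the pairs. For L1-loss, this follows from Theorem 5.1(c) and $\operatorname{rank}X\le n_u=o_P(\ell)$.

For L2-loss, $4CG/\tau^2\le4C\varepsilon_\ell^{1/3}\ell$. By Theorem 5.1(b) and Markov's inequality, it remains to show $\mathbb EN_\tau=O(\tau\ell)$. We use a leave-one-out argument in the spirit of Joachims (2000).

Let $f_i$ be the objective without instance $i$, let $w^{(i)}$ minimize it, and put $\mu_i=y_ix_i^Tw^{(i)}$. If $\mu_i\ge1$, then $w^{(i)}$ also minimizes $f$, so $\alpha_i^*=0$.

In general, $\nabla f_i(w^*)=\alpha_i^*y_ix_i$, so strong convexity gives $\|w^*-w^{(i)}\|\le\alpha_i^*\|x_i\|$. If $\alpha_i^*>0$, we also have $1-y_i(w^*)^Tx_i=\alpha_i^*/(2C)$. Consequently,

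$$0<\alpha_i^*\le2\tau\ \Longrightarrow\ 0<1-\mu_i\le\tau\big(1/C+2\|x_i\|^2\big).\tag{18}$$

The vector $w^{(i)}$ is independent of $x_i$. Condition on it and on the nonzero positions of $x_i$. Let $k$ be the number of these positions, and put $\eta=\tau(1/C+2kR^2)$. The event in (18) requires $\mu_i\in[1-\eta,1)$.

- If $\eta\le1/2$, this is possible only if $k\ge1$ and $|w_j^{(i)}|\ge1/(2kR)$ at some nonzero position $j$. In that case, $\mu_i$ has a density bounded by $2kRB$, so the probability is at most $2kRB\eta$.
- If $\eta>1/2$, the probability is trivially at most $2\eta$.

Therefore

$$\Pr(0<\alpha_i^*\le2\tau)\le2\tau\,\mathbb E\big[(1+kRB)(1/C+2kR^2)\big].$$

The variable $k$ is a sum of independent Bernoulli variables with mean at most $j_0+\sum_jp_j$. Its second moment is bounded uniformly in $i$ and $\ell$. Summing over $i$ gives $\mathbb EN_\tau=O(\tau\ell)$.

**Part (c).** By (8) and $\operatorname{rank}X=o_P(\ell)$, we have $s/\ell\le\theta+o_P(1)$. Apply part (a). □

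## B NONDEGENERACY FOR L1-LOSS CLASSIFICATION AND REGRESSION

**Lemma B.1.** *Under (A1) and (A2), the L1-loss SVM is almost surely nondegenerate, and the instances with margin exactly one are almost surely linearly independent.*

*Proof.* Condition on all nonzero positions, and let $\mathcal X$ be the linear space of matrices that vanish elsewhere. Then $X$ has a density on $\mathcal X$.

Fix a nonempty row set $E$ and a column set $K$. Let $\mathcal B\subseteq\mathcal X$ consist of the matrices for which $X_{E,K}$ has dependent rows and its column space contains $y_E$. We show that $\mathcal B$ is a null set.

Fix $X\in\mathcal X$, and let $D=\operatorname{diag}(d)$ with $d\in[1,2]^\ell$. If $DX\in\mathcal B$, then the column space of $X_{E,K}$ is a proper subspace of $\mathbb R^E$ that contains $(y_i/d_i)_{i\in E}$. Since every $y_i\ne0$, this happens only for a null set of $d$. By Fubini's theorem, $D^{-1}\mathcal B$ is null for some $d$. The map $X\mapsto DX$ is linear and invertible on $\mathcal X$, so $\mathcal B$ is null.

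There are finitely many pairs $(E,K)$, so almost surely $X$ avoids all these sets. Now take

$$E=\{i\mid y_i(w^*)^Tx_i=1\},\qquad K=\{j\mid w_j^*\ne0\}.$$

Since $X_{E,K}w_K^*=y_E$, the rows of $X_{E,K}$ are linearly independent, and so are the corresponding rows of $X$.

The inclusion in (3) determines $v_i$ for $i\notin E$. The equations for $j\in K$ then determine $X_{E,K}^Tv_E$, and hence $v_E$. This is nondegeneracy. □

For support vector regression with the $\epsilon$-insensitive L1-loss, the nondifferentiable points satisfy $(w^*)^Tx_i=y_i\pm\epsilon$. If $|y_i|\ne\epsilon$ for all $i$, these right-hand sides are nonzero, and the same proof applies to each of the finitely many sign choices. The squared $\epsilon$-insensitive loss is differentiable. Hence both bounds of Theorem 4.2 hold for these regression problems under (A1) and (A2).
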